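# Near-Optimal Measurement Bounds for Kernel-Based Extremum Seeking in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** The kernel-based extremum-seeking control (KB-ESC) scheme of Weekers, Saccon and van de Wouw skips measurements whenever its error bounds certify descent. We show how far this saving can go. We consider exact measurements of a static cost on $\mathbb R^n$, with $n$ fixed, whose kernel norm is at most $\Gamma$. The kernel belongs to a class of analytic stationary kernels that includes the squared exponential. The goal is an input with gradient norm at most $\varepsilon$ and cost at most the initial cost. With suitable fixed gains and a dither amplitude that is a small multiple of $\varepsilon/\Gamma$, KB-ESC needs at most $(\Gamma/\varepsilon)^{2/3}$ measurements, up to logarithmic factors. The central-difference scheme it extends needs $\Omega((\Gamma/\varepsilon)^{5/3})$ in the worst case. For every $n\ge2$, we prove that no method, even a randomized one, improves the exponent $2/3$. We also show that, for $n\geq2$, enlarging the dither by a constant factor can eliminate every saving of KB-ESC. One additional measurement per batch allows amplitudes of order $(\varepsilon/\Gamma)^{1/2}$.

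## I. Introduction

Sampled-data extremum-seeking control (ESC) tunes a plant by perturbing its input and measuring the resulting performance [3]. Each measurement is an experiment, so their number is a natural measure of efficiency. Weekers, Saccon and van de Wouw [1] proposed to keep all measurements, interpolate them in a reproducing kernel Hilbert space (RKHS), and update the input without measuring whenever error bounds certify the Armijo condition. In a scalar simulation, this saved 75% of the measurements. Their later work [2] treats dynamical plants and proves convergence to a neighborhood of the minimizers. We ask how large the saving is in the worst case, and whether any method can save more.

The closest measurement bounds we know concern local Bayesian optimization. For costs of bounded RKHS norm, $O(n\varepsilon^{-2})$ exact measurements suffice to reach gradient norm $\varepsilon$ [4], [5]. Methods using derivatives up to order $p$ need $O(\varepsilon^{-1-1/p})$ evaluations [6], which is optimal in high dimension if only smoothness is assumed [7]. Fixed dimensions are studied in [8]–[11]. In the plane, for example, the optimal order is $\varepsilon^{-1}$ for costs with Lipschitz gradient and bounded initial optimality gap [10].

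These lower bounds do not transfer to the squared exponential kernel used in [1]. They hide information by modifying the cost away from the measured points, without affecting it near those points. An analytic cost admits no such modification, and its exact values can reveal distant features.

This paper makes three contributions, all for fixed $n$, exact measurements, and the kernels of Section II.

1. We prove that the algorithm of [1], suitably tuned and given a stopping test, needs $O(\varepsilon^{-2/3}\log^n(1/\varepsilon))$ measurements.
2. As our main result, we prove that for $n\ge2$ every randomized method needs $\Omega(\varepsilon^{-2/3}/\log^6(1/\varepsilon))$ measurements.
3. We construct an example showing that our dither condition is sharp up to a constant for $n\ge2$. For $n=1$, the same example shows that KB-ESC can be improved exponentially.

The lower bound uses Aaronson's idea of regrowing the tail of a random path [12]. It also uses unpredictable paths [13], [14], which were applied to stationary points in [9]. The additional ingredient is a way of hiding an analytic valley from exact, adaptive measurements.

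Section II states the problem, Section III proves the upper and lower bounds, Section IV studies the example, and Section V concludes.

## II. Problem Formulation

Consider a stationary kernel
$$\kappa(\theta,\theta')=\int_{\mathbb R^n}e^{i\omega^\top(\theta-\theta')}S(\omega)\,d\omega ,$$
where $S$ is an even probability density. Its RKHS $\mathcal H$ consists of the real functions $f(\theta)=\int e^{i\omega^\top\theta}F(\omega)\,d\omega$ with $\|f\|_{\mathcal H}^2=\int|F|^2/S<\infty$.

*Assumption 1:* $S$ is bounded below by a positive constant near the origin.

*Assumption 2:* $S(\omega)\le Ce^{-c\|\omega\|}$ for some $c,C>0$.

Squared exponential kernels satisfy both assumptions, as do the kernels $(1+\|\theta-\theta'\|^2)^{-\beta}$ with $\beta>n/2$. Matérn kernels satisfy Assumption 1, which is all the general lower bound needs.

As in [1], the unknown cost satisfies $\|f\|_{\mathcal H}\le\Gamma$ with $\Gamma$ known. We normalize $\Gamma=1$. The general case follows by replacing $\varepsilon$ with $\varepsilon/\Gamma$ and dividing all gains by $\Gamma$. Inputs range over $\mathbb R^n$, and the initial input is $0$.

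*Definition 1:* An input $\theta$ is an *$\varepsilon$-solution* if $\|\nabla f(\theta)\|\le\varepsilon$ and $f(\theta)\le f(0)$.

Without the second condition, any sufficiently remote input would qualify.

A *method with $N$ measurements* successively selects $q_1,\dots,q_N\in\mathbb R^n$, observes each $f(q_i)$ exactly, and returns an input. Every choice may be any measurable function of earlier observations and a random seed.

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They may depend on $n$, the kernel and the fixed tuning parameters, but not on $f$, $\varepsilon$ or the dither amplitude.

## III. Bounds on the Number of Measurements

### A. Preliminaries

Under Assumption 2, there is a $B\ge1$ with $(\int\|\omega\|^{2p}S)^{1/2}\le B^pp!$ for all integers $p\ge0$. By the Cauchy–Schwarz inequality, every $g$ with $\|g\|_{\mathcal H}\le1$ therefore satisfies $|g|\le1$ and
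$$\Big|g(\theta+v)-\sum_{j<p}\frac{D^jg(\theta)[v,\dots,v]}{j!}\Big|\le(B\|v\|)^p. \tag{1}$$

Under Assumption 1, we choose the unit of length so that $S\ge c$ on $[-\pi,\pi]^n$. Let $\mathcal B$ be the space of real $L^2$ functions with spectrum in this cube. For $v\in\mathcal B$,
$$\|v\|_{\mathcal H}+\sup|v|+\sup\|\nabla v\|\le C\|v\|_{L^2}. \tag{2}$$
With $\operatorname{sinc}\theta=\prod_l\sin(\pi\theta_l)/(\pi\theta_l)$, the sampling theorem gives the orthonormal expansion $v=\sum_{k\in\mathbb Z^n}v(k)\operatorname{sinc}(\cdot-k)$.

Let $\Omega$ be the set of measured inputs and $m$ the minimum-norm interpolant of the data, so that $\|m\|_{\mathcal H}\le\|f\|_{\mathcal H}$. Taking suprema over all $g$ with $\|g\|_{\mathcal H}\le1$ and $g|_\Omega=0$, define
$$P_\Omega(\theta)=\sup_g|g(\theta)|,\qquad P'_\Omega(\theta)=\sup_g\|\nabla g(\theta)\|.$$
Set $\delta_1=P_\Omega\sqrt{1-\|m\|_{\mathcal H}^2}$ and $\delta_2=P'_\Omega\sqrt{1-\|m\|_{\mathcal H}^2}$. These are the error bounds of [15] and [1, Theorem 1], written in variational form:
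$$|f-m|\le\delta_1,\qquad\|\nabla f-\nabla m\|\le\delta_2 .$$

Fix an Armijo parameter $a\in(0,1)$. Write $G=\|\nabla m(\theta)\|$ and $\theta^+=\theta-\hat\mu\nabla m(\theta)$. The certificate of [1, Lemma 1] is
$$m(\theta)-m(\theta^+)\ge\delta_1(\theta)+\delta_1(\theta^+)+a\hat\mu G\,(G+\delta_2(\theta)). \tag{3}$$
It implies
$$f(\theta)-f(\theta^+)\ge a\hat\mu G\,(G+\delta_2(\theta)). \tag{4}$$

The backtracking search in [1] tries a fixed finite list of gains $\hat\mu$, the smallest of which we call $\mu_*$. Algorithm 1 is the scheme of [1] with central differences, to which we have added only a stopping test.

> **Algorithm 1 (KB-ESC).** Start with $\theta=0$ and $\Omega=\emptyset$.
>
> 1. If $G+\delta_2(\theta)\le\varepsilon$, return $\theta$.
> 2. If $\delta_2(\theta)<G$ and some trial gain satisfies (3), take the *kernel step* $\theta\leftarrow\theta^+$ with the largest such gain, and go to line 1.
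> 3. Otherwise, measure the *batch* $\theta\pm he_l$, $l=1,\dots,n$, update $\Omega$ and $m$, and repeat the test of line 1.
> 4. Take the *standard step* $\theta\leftarrow\theta-\mu d$, where $d_l=(f(\theta+he_l)-f(\theta-he_l))/(2h)$, and go to line 1.

*Standard ESC* measures a batch and takes a standard step at every update. We also consider a *centered variant* of Algorithm 1, whose batches include $\theta$ itself.

### B. Upper bound for KB-ESC

**Theorem 1:** Let Assumption 2 hold, and fix positive gains with $\mu\le1/(4B^2)$ and $\mu_*\le(1-a)/(4B^2)$. There is an $h_0>0$ with the following property. If $\|f\|_{\mathcal H}\le1$, $0<\varepsilon\le1$ and $0<h\le h_0\varepsilon$, then Algorithm 1 returns an $\varepsilon$-solution after at most
$$C\varepsilon^{-2/3}\log^n(1/h)$$
measurements. For the centered variant, the same conclusion holds for $0<h\le h_0\sqrt\varepsilon$.

*Proof:* Choose $h_0\le1/2$ so that
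$$\zeta:=2\sqrt nB^3h_0^2\le(1-a)\mu_*/18 .$$
In particular, $\zeta\le1/8$.

We start with a local estimate. Suppose that $P_\Omega\le h^4$ on the batch at $\theta$, and let $g$ vanish on $\Omega$ with $\|g\|_{\mathcal H}\le1$. By (1), central differences give $\|\nabla g(\theta)\|\le\sqrt n(h^3+B^3h^2)$. Averaging over two opposite points gives $|g(\theta)|\le h^4+B^2h^2$. In the centered variant, we have $|g(\theta)|\le h^4$ directly.

In both cases, $\|\nabla g(\theta)\|\le\zeta\varepsilon$ and $|g(\theta)|\le\zeta\varepsilon^2$. Applying (1) again gives, for all $v$,
$$\delta_2(\theta)\le\zeta\varepsilon,\qquad\delta_1(\theta+v)\le\zeta\varepsilon^2+\zeta\varepsilon\|v\|+B^2\|v\|^2. \tag{5}$$

*Step 1: Every step lowers $f$ by at least $c\varepsilon$ times its length.* For kernel steps, this follows from (4), because $G+\delta_2>\varepsilon$. These steps have length at least $\mu_*\varepsilon/2$, because $\delta_2<G$.

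Before a standard step, the batch has been measured, so (5) holds. Since the stopping test failed, $\|\nabla f(\theta)\|\ge(1-2\zeta)\varepsilon$. By (1), $\|d-\nabla f(\theta)\|\le\zeta\varepsilon$. Hence $\|d\|\ge\varepsilon/2$ and $\|d-\nabla f(\theta)\|\le\|d\|/4$, and therefore
$$f(\theta)-f(\theta-\mu d)\ge\tfrac34\mu\|d\|^2-B^2\mu^2\|d\|^2\ge\tfrac\varepsilon4\|\mu d\|.$$
Every step thus lowers $f$ by at least $c\varepsilon^2$. As $|f|\le1$, the algorithm stops, and its output is an $\varepsilon$-solution.

*Step 2: Just before it is measured, every batch contains a point with $P_\Omega>h^4$.* Otherwise, (5) already held in line 2. Then $G\ge\varepsilon/2>\delta_2(\theta)$. For $\hat\mu=\mu_*$, the left side of (3) minus the right side is at least
$$(1-a)\mu_*G^2-2B^2\mu_*^2G^2-2\zeta\varepsilon^2-2\zeta\varepsilon\mu_*G\ \ge\ \big(\tfrac12(1-a)\mu_*-9\zeta\big)G^2\ \ge\ 0 .$$
A kernel step would therefore have been taken. We mark one point with $P_\Omega>h^4$ in each batch.

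*Step 3: A cube of diameter $1/B$ contains at most $C\log^n(1/h)$ marked points.* We use a determinant argument from greedy approximation [16], [17]. Suppose that the cube contains $2M$ marked points $q_i$, where $M=p^n$ for an integer $p$. In chronological order, each $\kappa(\cdot,q_i)$ has distance greater than $h^4$ from the span of its predecessors. Their Gram determinant is thus at least $h^{16M}$.

Apply (1) at the center of the cube. It shows that all these unit vectors lie within $2^{-p}$ of a subspace of dimension at most $M$, spanned by the representers of the derivatives of order below $p$. The Gram matrix therefore has $M$ eigenvalues at most $2M4^{-p}$, and the remaining ones are at most $2M$.

Comparing the two bounds gives $h^8\le2p^n2^{-p}$. This is false for $p=\lceil C\log(1/h)\rceil$ with $C$ large.

*Step 4: Few cubes are visited.* Tile $\mathbb R^n$ by such cubes $Q$. Sobolev embedding on each cube and Assumption 2 give
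$$\sum_Q\sup_Q|f|^2\le C\|f\|^2_{W^{n,2}(\mathbb R^n)}\le C .$$
For $t>0$, the iterates with $|f|\ge t$ therefore lie in at most $C/t^2$ cubes.

By Step 1, the iterates with $|f|<t$ are consecutive, and the polygon through them has length at most $Ct/\varepsilon$. They lie in at most $C(1+t/\varepsilon)$ cubes.

Taking $t=\varepsilon^{1/3}$ gives $C\varepsilon^{-2/3}$ cubes in total. Every marked point is within distance $h\le1$ of an iterate, so Steps 2 and 3 complete the proof. ∎

### C. Lower bound for all methods

We use standard facts about functions of Gevrey order two [18], meaning functions with $\sup|\partial^\alpha v|\le C^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$.

- Products and compositions preserve such bounds, with uniform constants. For the inner function of a composition, only derivatives of positive order need to be bounded.
- If $v$ also has compact support, then $|\hat v(\omega)|\le C\operatorname{vol}(\operatorname{supp}v)\,e^{-c\sqrt{\|\omega\|}}$.
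- The bump $\varphi(t)=\exp(1-1/(1-t^2))$, extended by zero for $|t|\ge1$, is of this type.

Fix $\psi$ whose Fourier transform is an even Gevrey cutoff with values in $[0,1]$, equal to one for $\|\omega\|\le1/2$ and zero for $\|\omega\|\ge1$. Then $\psi(0)>0$ and $|\psi(\theta)|\le Ce^{-c\sqrt{\|\theta\|}}$.

*Definition 2:* A finite set $\Omega$ *exposes* a point $z$ at scale $s$ if
$$\sum_{q\in\Omega}\|q-z\|^{-1}>1/s .$$
It exposes a set if it exposes some point of that set. In particular, $\Omega$ exposes its own points.

The first lemma shows that, on the measured inputs, a bump at an unexposed point can be imitated exactly by a very small function.

**Lemma 1:** Under Assumption 1, there is an $s_0\ge2$ with the following property. If $\Omega$ does not expose $z$ at a scale $s\ge s_0$, then some $v_z\in\mathcal B$ agrees with $\psi(\cdot-z)$ on $\Omega$ and satisfies
$$|v_z(\theta)|\le C\exp\big(-c\sqrt s-c\sqrt{\|\theta-z\|}\big). \tag{6}$$
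Moreover, $P_\Omega(z)\ge c$. The constants do not depend on $\Omega$, $z$ or $s$.

*Proof:* Let $K=\lfloor c_0\sqrt s\rfloor$ for a small constant $c_0$, and take $s_0$ so large that $K\ge1$. Define
$$\Pi(\theta)=\prod_{q\in\Omega}\left[1-\sin^{2K}\!\left(\frac{\pi(\theta-z)^\top(q-z)}{2\|q-z\|^2}\right)\right].$$
Then $0\le\Pi\le1$, $\Pi(z)=1$ and $\Pi|_\Omega=0$. All frequencies of $\Pi$ have norm at most $\pi K\sum_q\|q-z\|^{-1}\le\pi K/s\le2$. Thus $v_z=\psi(\cdot-z)(1-\Pi)$ belongs to $\mathcal B$ and has the required values on $\Omega$.

With $r=\|\theta-z\|$,
$$1-\Pi(\theta)\le\sum_q\Big(\frac{2r}{\|q-z\|}\Big)^{2K}\le(2r/s)^{2K}.$$
Since $\sup_r r^{2K}e^{-c\sqrt r/2}\le(CK^2)^{2K}$, we obtain
$$|v_z(\theta)|\le C(CK^2/s)^{2K}e^{-c\sqrt r/2}.$$
For small $c_0$, this gives (6).

Finally, $\psi(\cdot-z)\Pi$ vanishes on $\Omega$, equals $\psi(0)$ at $z$, and has RKHS norm at most $C$ by (2). Hence $P_\Omega(z)\ge c$. ∎

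The second lemma is a classical covering estimate of Cartan type, cf. [19].

**Lemma 2:** The points exposed at scale $s$ by a set of at most $N$ points can be covered by balls whose radii are at least $s$ and sum to at most $3sN(1+\log N)$.

*Proof:* Put $b=s(1+\log N)$, and let $z$ be exposed. Some closed ball centered at $z$, of radius $kb$ with $1\le k\le N$, contains at least $k$ points of $\Omega$. Otherwise, sorting the distances would give $\sum_q\|q-z\|^{-1}\le\sum_{k\le N}1/(kb)\le1/s$.

Among these balls, greedily select disjoint ones in order of decreasing radius. Their values of $k$ sum to at most $N$. Tripling their radii covers all exposed points. ∎

We next construct the random path. For large $T$, let $\ell=\lceil\log_2T\rceil$ and
$$X(x)=\frac1\ell\sum_{j=0}^{\ell-1}\sum_{k\ge1}2^jW_{jk}\,\varphi(2^{-j}x-k),$$
where the $W_{jk}$ are independent and uniform on $[-1,1]$. At each $x$, at most two terms of each level $j$ are nonzero. Hence $X(0)=0$, $|X|\le4T$, and $|X^{(p)}|\le2\sup|\varphi^{(p)}|$ for $p\ge1$.

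Independently, draw $J$ uniformly from $[0,T/2]$. Obtain $Y$ from $X$ by redrawing all coefficients with $(k-1)2^j\ge J$. Then $X=Y$ on $(-\infty,J]$, and $(X,Y,J)$ has the same law as $(Y,X,J)$. Define the *tail*
$$\mathcal T_X=\{s(x,y)\in\mathbb R^2:\ J\le x\le3T,\ |y-X(x)|\le1\},$$
and define $\mathcal T_Y$ in the same way.

**Lemma 3:** Fix the coefficients of $X$ and a set $\Omega\subset\mathbb R^2$ of at most $N\le T$ points. The probability that $\Omega$ exposes $\mathcal T_Y$ at scale $s$ is at most $CN\log^3T/T$.

*Proof:* Condition on $J$, and consider $x_0=J+\tau$ with $\tau\ge2$. Take the largest $j\le\ell-1$ with $2^j\le\tau/2$, and an integer $k$ nearest to $2^{-j}x_0$. Then $(k-1)2^j\ge J$, so $W_{jk}$ is redrawn. Also, $\varphi(2^{-j}x_0-k)>1/2$ and $2^j\ge\min(\tau,T)/4$. The conditional density of $Y(x_0)$ is therefore at most $4\ell/\min(\tau,T)$.

Now consider a ball with center $s(x_0,y_0)$ and radius $sr$, where $r\ge1$. If it meets $\mathcal T_Y$, then $x_0-J\ge-r$. Since $|Y'|\le C$, also $|Y(x_0)-y_0|\le Cr$. Averaging over $J$, this event has probability at most
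$$\frac{2(r+2)}T+Cr\ell\Big(\frac1T+\frac2T\int_2^T\frac{d\tau}\tau\Big)\le\frac{Cr\log^2T}T .$$
Summing over the balls of Lemma 2 proves the claim. ∎

**Theorem 2:** Let $n\ge2$, let Assumption 1 hold, and let $\varepsilon$ be sufficiently small. Suppose that a method with $N$ measurements returns an $\varepsilon$-solution with probability at least $1/2$ for every $f$ with $\|f\|_{\mathcal H}\le1$. Then
$$N\ge\frac{c\,\varepsilon^{-2/3}}{\log^6(1/\varepsilon)} .$$

*Proof:* Set $s=C_1\log^2T$, where $C_1$ is a sufficiently large constant and $T$ is chosen in Step 2. Exposure always refers to this scale. We use the planar versions of $\psi$, $\mathcal B$ and (6).

*Step 1: A valley along the path.* Define
$$V_X(x,y)=T\,\varphi\Big(\frac{x-T}{2T}\Big)\,\varphi\big(y-X(x)\big).$$
Its support has area $8T$, its values lie in $[0,T]$, and $V_X(0,0)>0.71\,T$.

On $(-1,-1/4]$ we have $\varphi'/\varphi\ge1/2$. For $x\le T/2$, the derivative of $V_X$ along $(1,X'(x))$ is therefore at least $V_X/(4T)$. Hence there is a $c_1>0$ such that
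$$V_X(x,y)\ge T/2\ \text{ and }\ x\le T/2\quad\Longrightarrow\quad\|\nabla V_X(x,y)\|\ge2c_1. \tag{7}$$

Let $F_X=-V_X(\cdot/s)*\psi$. Then $F_X\in\mathcal B$ and $\|F_X\|_{L^2}\le CsT^{3/2}$. The functions $V_X/T$ satisfy uniform Gevrey bounds, so $|\hat V_X(\omega)|\le CT^2e^{-c\sqrt{\|\omega\|}}$. Convolution changes only frequencies of $V_X$ of norm at least $s/2$. Thus $F_X+V_X(\cdot/s)$ and its gradient are bounded by $CT^2e^{-c\sqrt s}\le1/T$.

*Step 2: The random cost.* With independent standard Gaussian variables $Z_k$, let
$$\xi=\sum_{k\in\mathbb Z^2}\sigma_kZ_k\operatorname{sinc}(\cdot-k),\qquad\sigma_k=T^{-1}(1+\|k\|)^{-2}.$$
This perturbation is part of the cost, and the measurements remain exact. By Markov's inequality, the event $E=\{\|\xi\|_{L^2}\le T^{-1/2}\}$ has probability at least $1-C/T$. On $E$, the function $f_X=F_X+\xi$ is within $CT^{-1/2}$ of $-V_X(\cdot/s)$, both in value and in gradient.

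Let $u(t)=(\sin t/t)^2$, whose spectrum is $[-2,2]$. The cost presented to the method is
$$f(\theta)=\frac{2\varepsilon s}{c_1}\,f_X(\theta_1,\theta_2)\prod_{l=3}^nu(\theta_l).$$
On $E$, (2) gives $\|f\|_{\mathcal H}\le C\varepsilon s^2T^{3/2}$. This is at most one for
$$T=c\,\varepsilon^{-2/3}\log^{-8/3}(1/\varepsilon). \tag{8}$$

Each measurement of $f$ can be simulated by one measurement of $f_X$, so we regard the method as operating in the plane. Let $\Omega_X$ consist of its measured points $q_1,\dots,q_N$ and its output $q_{N+1}$. We may assume $N+1\le T$.

Suppose that $E$ holds and the method returns an $\varepsilon$-solution $\theta$. Since $f_X(0)\le-0.7\,T$ and $f_X\ge-1.1\,T$, the condition $f(\theta)\le f(0)$ forces $\prod_{l\ge3}u(\theta_l)\ge1/2$ and $f_X(q_{N+1})\le-0.7\,T$. The gradient condition then gives $\|\nabla f_X(q_{N+1})\|\le c_1/s$.

For large $T$, (7) now shows that $q_{N+1}/s$ lies in the support of $V_X$ and has first coordinate above $T/2$. Thus $q_{N+1}\in\mathcal T_X$, and
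$$\Pr(\Omega_X\text{ exposes }\mathcal T_X)\ge\tfrac12-C/T. \tag{9}$$

*Step 3: Unexposed tails are almost indistinguishable.* Fix $X$, $Y$, $J$ and a set $\Omega$ that exposes neither tail. For real weights $\beta_q$, $q\in\Omega$, put $b_k=\sum_q\beta_q\operatorname{sinc}(q-k)$. The standard deviation of $\sum_q\beta_q\xi(q)$ is $\nu=(\sum_k\sigma_k^2b_k^2)^{1/2}$.

Every $z$ in either tail satisfies $\|z\|\le CsT$. The sampling theorem, the Cauchy–Schwarz inequality and (6) give
$$\Big|\sum_q\beta_q\psi(q-z)\Big|=\Big|\sum_kv_z(k)b_k\Big|\le\nu\Big(\sum_k\frac{v_z(k)^2}{\sigma_k^2}\Big)^{1/2}\le CT(sT)^2e^{-c\sqrt s}\,\nu .$$
The function $(V_X-V_Y)(\cdot/s)$ is supported in the two tails and has $L^1$ norm at most $16s^2T^2$. Integrating against it gives, for large $C_1$,
$$\Big|\sum_q\beta_q\big(F_X(q)-F_Y(q)\big)\Big|\le T^{-2}\nu . \tag{10}$$

*Step 4: Coupling two runs.* Fix $X$, $Y$, $J$ and the seed, and consider runs on $f_X$ and on $f_Y$. Suppose that their first $i-1$ observations $y_j$ agree. Their points $q_1,\dots,q_i$ then agree too.

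Let $\sum_{j<i}\lambda_j\xi(q_j)$ be the best linear predictor of $\xi(q_i)$, and let $\nu_i$ be the standard deviation of its error. Each point is determined by earlier observations, so the usual Gaussian conditioning formula applies. In the first run, the next observation is Gaussian with standard deviation $\nu_i$ and mean
$$F_X(q_i)+\sum_{j<i}\lambda_j\big(y_j-F_X(q_j)\big).$$
In the second run, $F_Y$ replaces $F_X$.

If $\{q_1,\dots,q_i\}$ exposes neither tail, (10) shows that the two means differ by at most $T^{-2}\nu_i$. The observations can then be coupled to agree with probability at least $1-T^{-2}$. Proceeding successively, we obtain a coupling with the following property. Except with probability $N/T^2$, the runs select the same points up to and including the first point at which either tail becomes exposed.

Suppose that this agreement holds and $\Omega_X$ exposes $\mathcal T_X$. Then the common initial points expose at least one tail. Consequently, $\Omega_X$ exposes $\mathcal T_Y$, or $\Omega_Y$ exposes $\mathcal T_X$.

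These two events have equal probability, by the symmetry of $(X,Y,J)$. Given the coefficients of $X$, the set $\Omega_X$ is independent of $(J,Y)$, so Lemma 3 bounds this probability. Therefore,
$$\Pr(\Omega_X\text{ exposes }\mathcal T_X)\le\frac{C(N+1)\log^3T}T+\frac N{T^2}.$$
Together with (9), this gives $N\ge cT/\log^3T$. Substituting (8) and using $8/3+3<6$ completes the proof. ∎

*Remark 1:* The input region must be allowed to grow with $1/\varepsilon$. The valleys above have length $O(\varepsilon^{-2/3})$. If the iterates stay in a fixed bounded region, Steps 2 and 3 in the proof of Theorem 1 bound the number of measurements by $C\log^n(1/h)$.

## IV. Worst-Case Example

A straight valley shows the size of the gain over standard ESC and the role of the dither condition.

For $n\ge2$, let $\Lambda$ be the line spanned by $e_1+e_2$, and use the orthonormal coordinates
$$x=\frac{\theta_1+\theta_2}{\sqrt2},\qquad y=\Big(\frac{\theta_1-\theta_2}{\sqrt2},\theta_3,\dots,\theta_n\Big).$$
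For $n=1$, let $\Lambda=\mathbb R$ and $x=\theta$. With $u$ as above and $u_1=\min_{[1/2,3/2]}|u'|>0$, define
$$f(\theta)=-\frac{2\varepsilon L}{u_1}\,u\Big(\frac xL-1\Big)\prod_{l=1}^{n-1}u(y_l),\qquad L=c\,\varepsilon^{-2/3}. \tag{11}$$
For $L\ge1$, this function belongs to $\mathcal B$. By (2), $\|f\|_{\mathcal H}\le C\varepsilon L^{3/2}$, and we choose the constant in $L$ so that $\|f\|_{\mathcal H}\le1/2$.

**Theorem 3:** Let Assumptions 1 and 2 hold, and fix any gains and Armijo parameter. There is an $h_1>0$ such that, for all sufficiently small $\varepsilon$, the cost (11) has the following properties.

(a) For every $h>0$, standard ESC measures at least $c\varepsilon^{-5/3}$ batches before reaching an input with $\|\nabla f\|\le\varepsilon$.

(b) If $n\ge2$ and $h_1\varepsilon\le h\le1$, then Algorithm 1 with its original batches never takes a kernel step. It therefore needs at least $c\varepsilon^{-5/3}$ measurements.

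(c) If $n=1$ and $0<h\le1$, then Algorithm 1 needs at least $c\varepsilon^{-2/3}/\log(1/\varepsilon)$ measurements.

*Proof:* On $\Lambda$, we have $\|\nabla f\|\le C\varepsilon$ everywhere, and $\|\nabla f\|\ge2\varepsilon$ where $|x|\le L/2$. Since $f$ is even in every $y_l$, a standard step from $\Lambda$ stays on $\Lambda$ and has length at most $C\varepsilon$. Leaving $|x|\le L/2$ thus takes at least $cL/\varepsilon$ steps. This proves (a).

Suppose next that a kernel step is taken from $\theta\in\Lambda$. The Hessian of $f$ has norm at most $C\varepsilon L\le C\varepsilon^{1/3}$. Hence (4) gives
$$a\hat\mu G^2\le C\varepsilon\hat\mu G+C\varepsilon^{1/3}\hat\mu^2G^2 ,$$
so $G\le C\varepsilon$ for small $\varepsilon$. By (3) and (1), $\delta_1(\theta)\le m(\theta)-m(\theta^+)\le CG^2$. Since $\|m\|_{\mathcal H}\le1/2$, a kernel step from $\Lambda$ requires
$$P_\Omega(\theta)\le C\varepsilon^2. \tag{12}$$

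For (b), suppose that only standard steps have been taken so far. Then $\theta\in\Lambda$, and all measured points are zeros of
$$R(q)=(q_1-q_2)^2+\sum_{l\ge3}q_l^2-h^2 ,$$
where the subscripts now denote coordinates. The polynomial $R$ is invariant under translations along $\Lambda$. Therefore $R\,\psi(\cdot-\theta)$ belongs to $\mathcal B$ and has RKHS norm at most $C$, uniformly in $\theta\in\Lambda$ and $h\le1$.

This function vanishes on $\Omega$ and equals $-h^2\psi(0)$ at $\theta$. Thus $P_\Omega(\theta)\ge ch^2$, which contradicts (12) if $h_1$ is large. By induction, no kernel step occurs, and (a) applies.

For (c), consider a run that stops after $N$ measurements. By (12) and Lemma 1, every kernel step starts at a point exposed at scale $s_0$ by the final dataset. So does every standard step, since it starts within distance one of a measured point.

All steps have length at most $C\varepsilon\le1$, and the run must leave $[-L/2,L/2]$. The intervals from Lemma 2, enlarged by one, therefore cover an interval of length $L/2$. This gives $L\le CN(1+\log N)$, which proves (c). ∎

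*Remark 2:* For $n=1$, under Assumption 2, interval halving finds an $\varepsilon$-solution with $O(\log(1/\varepsilon))$ measurements. Logarithmic complexity in one dimension is known [20], and we give the short argument for our setting.

Put $D=8/\varepsilon$ and $F(\theta)=f(\theta)+2\theta^2/D^2$. The pair $(\theta,r)=(0,D)$ satisfies $F(\theta)\le F(\theta\pm r)$. Moving to the best of $\theta$ and $\theta\pm r/2$, and then halving $r$, preserves this property and keeps $|\theta|\le D$. A critical point of $F$ always lies within $r$ of $\theta$. Once $r\le c\varepsilon$, we have $|F'(\theta)|\le\varepsilon/2$, hence $|f'(\theta)|\le\varepsilon$. Also, $f(\theta)\le F(\theta)\le f(0)$.

Theorem 2 therefore needs $n\ge2$, and Theorem 3(c) shows that KB-ESC is exponentially worse than interval halving in the scalar worst case.

## V. Conclusion

For static costs on $\mathbb R^n$ with fixed $n\ge2$, exact measurements, and kernels satisfying Assumptions 1 and 2, finding an $\varepsilon$-solution takes $(\Gamma/\varepsilon)^{2/3}$ measurements in the worst case, up to logarithmic factors. The algorithm of [1] attains this order with suitable gains and small dither. Sharper certificates, optimized experiments and randomization can improve its worst case by at most logarithmic factors.

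What can be improved is the admissible dither amplitude. The original batches need amplitudes of order $\varepsilon/\Gamma$, whereas also measuring the current input allows order $(\varepsilon/\Gamma)^{1/2}$. We have not determined the exact logarithmic factors, the dependence of the constants on $n$, or an upper bound with measurement errors.
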